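# A Short Proof of the Distortion Bound for the Spherical Embedding of the Hamming Metric

Claude

*Autonomous unpublished manuscript*

**Abstract** The idea of the proof is to code all nominal attributes by simplices with the same edge length. Consider records of $s$ attributes, where the $j$-th attribute takes $a_j\ge2$ values, and let $q=\sum(a_j-1)$. The triangle inequality and the concavity of the sine show that the Hamming space of such records embeds into the sphere $\mathbb S^{q-1}$, with its angular distance, with distortion at most $\sqrt s$. This implies the general embedding theorem of Denisiuk and Grabowski, in the same dimension and with a smaller constant. Their separate bound for the binary cube turns out to be false for $s=3$. We prove a corrected form of it, and the bound $\frac34\sqrt s$ for all binary cubes with $s\ge2$.

## 1 Introduction

To cluster records that contain nominal data, Denisiuk and Grabowski [2] map the Hamming space $A_1\times\dots\times A_s$, where $|A_j|=a_j\ge2$, into a unit sphere. Their general result [2, Theorem 4] states that this can be done in $\mathbb S^{q-1}$, $q=\sum(a_j-1)$, with distortion less than

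$$B=\frac{\sqrt{2\rho s}}{\lambda},\qquad\text{where}\quad \rho=\frac{a_{\min}}{a_{\min}-1}\cdot\frac{a_{\max}-1}{a_{\max}},\qquad \lambda=\min_{t\in[1,2]}\frac{\arccos(1-t)}{t}. \tag{1}$$

Here $a_{\min}$ and $a_{\max}$ are the least and the greatest of the $a_j$, and $\lambda\approx1.380$. The argument in [2] starts with the binary cube. It studies $\arccos(1-t)/t$ by means of two derivatives and estimates the largest and the smallest stretch separately. Both estimates are then repeated for a product of simplices of equal circumradius, where the distance between two records depends on which attributes differ.

In Sect. 3 we take simplices of equal edge length instead. All pairs of records differing in $k$ places then make the same angle $\theta_k$, and the theorem follows from

$$\sqrt k\,\theta_1\le\theta_k\le k\,\theta_1. \tag{2}$$

Each inequality takes one line. No angle $\theta_k$ has to be evaluated, and the cube need not be treated first. The resulting bound $\sqrt s$ is smaller than (1) and does not depend on the $a_j$.

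The Euclidean ingredients are known. The coding by indicator vectors is classical, and Vallentin [8, Sect. 4.1] uses it to attain Euclidean distortion $\sqrt s$ when all $a_j$ are equal. The right half of (2) is the observation of Linial and Magen [6, Claim 2.2] that adjacent vertices are stretched most (see also [1, Lemma 2.1]). Measuring angles on the circumscribed sphere is the idea of [2]. What we add is the left half of (2), which passes from chords to arcs at no cost. The usual comparison of an arc with its chord would lose a factor $\pi/2$, too much for (1), and shrinking the Euclidean image into a small cap would need one more dimension. The later papers [3, 4] turn to quadrance and weighted metrics on the sphere. We know of no earlier proof of (1) besides the argument in [2].

For the binary cube with $s\ge2$, [2, Theorem 3] asserts the sharper bound $\lambda^{-1}\sqrt s$, which is the source of the factor $3/4$ announced there. In Sect. 4 we show that for $s=3$ no embedding into any sphere satisfies this bound. We prove it with an additional factor $1+O(1/s)$, and we show that the bound $\frac34\sqrt s$ remains valid. The proof of the general theorem does not use Sect. 4.

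## 2 Technical Preliminaries

We use the definitions of [2]. Throughout, $s\ge1$ and the sets $A_1,\dots,A_s$ are finite with $a_j=|A_j|\ge2$, as formula (1) requires.

**Definition 1** If records $n,n'\in H=A_1\times\dots\times A_s$ differ in exactly $k$ places, their *Hamming distance* is $d_H(n,n')=k/s$.

**Definition 2** A map $f$ from a metric space $(U,d)$ to a metric space $(U',d')$ has *distortion at most* $c$ if, for some $\nu>0$,

$$\nu\, d(x,y)\le d'(f(x),f(y))\le c\,\nu\, d(x,y)\qquad\text{for all }x,y\in U.$$

The least such $c$ is the *distortion* of $f$.

The distance between points $y,y'$ of a unit sphere is the angle $\theta\in[0,\pi]$ between them. The corresponding chord has length $\|y-y'\|=2\sin(\theta/2)$.

## 3 Spherical Embedding of a General Hamming Space

This section contains the whole proof of the main result, followed by two remarks.

**Theorem 1** *Let $a_1,\dots,a_s\ge2$ and $q=\sum_{j=1}^s(a_j-1)$. Then $(H,d_H)$ embeds into the unit sphere $\mathbb S^{q-1}$ with distortion at most $\sqrt s$. In particular, the distortion is less than the number $B$ in* (1).

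*Proof* Code each value in $A_j$ by its indicator vector in $\mathbb R^{a_j}$, with $1/a_j$ subtracted from every coordinate. These $a_j$ vectors have coordinate sum zero, a common positive length, and mutual distances $\sqrt2$. Code a record by concatenating the codes of its entries. The codes of all records then lie in a linear subspace of dimension $q$ and have a common length $R$. Dividing by $R$ gives a map $\phi:H\to\mathbb S^{q-1}$.

If two records differ in $k\ge1$ places, the chord between their images has length $\sqrt{2k}/R$. So their angle $\theta_k$ depends only on $k$, and $\sin(\theta_k/2)=\sqrt k\,\sin(\theta_1/2)$.

Changing one entry at a time, we get $\theta_k\le k\theta_1$ from the triangle inequality on the sphere. The sine is concave on $[0,\pi/2]$ and vanishes at $0$, so

$$\sin\frac{\theta_k}{2\sqrt k}\ \ge\ \frac1{\sqrt k}\sin\frac{\theta_k}2\ =\ \sin\frac{\theta_1}2. \tag{3}$$

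It is also increasing there, so $\theta_k\ge\sqrt k\,\theta_1$. Since $k\le s$, we have

$$\frac{k\theta_1}{\sqrt s}\le\theta_k\le k\theta_1 .$$

This is the condition of Definition 2 with $\nu=\sqrt s\,\theta_1$ and $c=\sqrt s$.

Finally, $\rho\ge1$, and taking $t=3/2$ in (1) gives $\lambda\le4\pi/9<1.4<\sqrt2$. Hence $\sqrt s<B$. ∎

*Remark 1* By (2), the distortion of $\phi$ equals

$$\sigma=\max_{1\le k\le s}\frac{k\theta_1}{\theta_k}. \tag{4}$$

For $k\ge2$ inequality (3) is strict, so $\sigma<\sqrt s$ whenever $s\ge2$. Enflo [5] proved that every Euclidean embedding of the Hamming cube $\{-1,1\}^s$ has distortion at least $\sqrt s$, and $H$ contains such a cube. Thus for $s\ge2$ the map $\phi$ is strictly better than every Euclidean embedding of $H$. The bound (1), which exceeds $\sqrt s$, does not show this.

*Remark 2* Theorem 4 of [2] asserts only that an embedding exists, but the same argument also gives (1) for the particular map used there. That map concatenates regular simplices of circumradius $1$ and divides by $\sqrt s$. Its squared chords are $\frac2s\sum w_j$, where $w_j=a_j/(a_j-1)\in(1,2]$ and the sum runs over the differing places. Note that $\rho=\max w_j/\min w_j<2$.

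For $s=1$ the distortion is $1$, so let $s\ge2$. Let $\theta$ be the largest angle between records differing in one place; then $\theta\le\pi/2$. The angle $\delta$ between records differing in $k$ places satisfies $\delta\le k\theta$, and $\sin(\delta/2)=r\sin(\theta/2)$ with $r\ge\sqrt{k/\rho}$. If $k\ge2$, then $r>1$, and $\delta\ge r\theta$ as in (3). If $k=1$, then $\delta\ge2r\sin(\theta/2)\ge r\theta\cos(\theta/2)\ge r\theta/\sqrt2$. In both cases $\delta\ge k\theta/\sqrt{\rho s}$, so the distortion is at most $\sqrt{\rho s}<B$.

## 4 Spherical Embedding of the Binary Cube

In this section we correct [2, Theorem 3] and show that a correction is unavoidable. Let $H=\{-1,1\}^s$. Up to an isometry, $\phi$ is now the map $n\mapsto n/\sqrt s$ of [2], and

$$\theta_k=\arccos\Big(1-\frac{2k}s\Big)=2\arcsin\sqrt{\frac ks}.$$

The proof in [2] uses the inequality $\theta_1<2\tan(\theta_1/2)$ and evaluates its right side as $2/\sqrt{s+1}$. The true value is $2/\sqrt{s-1}$. The proof of the general theorem in [2] refers back to this estimate, so Sect. 3 also closes a gap in that proof.

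We shall need the numerical bound

$$\lambda>11/8. \tag{5}$$

After the substitution $t=1-\cos x$, it says that $8x+11\cos x-11>0$ on $[\pi/2,\pi]$. This function is convex there, with minimum at $x=\pi-\arcsin\frac8{11}$. The minimum equals $8(\pi-\arcsin\frac8{11})-\sqrt{57}-11=0.068\ldots$, which proves (5).

**Theorem 2** *Let $s\ge2$. The distortion $\sigma$ of $\phi:\{-1,1\}^s\to\mathbb S^{s-1}$ satisfies*

$$\sigma\le\lambda^{-1}s\arcsin\frac1{\sqrt s}=\lambda^{-1}\sqrt s\,\big(1+O(1/s)\big). \tag{6}$$

*Moreover $\sigma\le\frac34\sqrt s$, with equality only for $s=4$.*

*Proof* We have $\arccos(1-t)\ge\lambda t$ on $[0,2]$. On $[1,2]$ this is the definition of $\lambda$. On $[0,1]$ concavity gives $\cos(\pi t/2)\ge1-t$, so $\arccos(1-t)\ge\pi t/2\ge\lambda t$. Hence $\theta_k\ge2\lambda k/s$, and (4) yields $\sigma\le s\theta_1/(2\lambda)$, which is (6).

The quantity $\sqrt s\arcsin(1/\sqrt s)$ decreases with $s$, because $x/\sin x$ increases on $(0,\pi/2]$. At $s=6$ it equals $1.030\ldots<33/32$. So for $s\ge6$, (5) and (6) give $\sigma<\frac8{11}\cdot\frac{33}{32}\sqrt s=\frac34\sqrt s$. The four remaining cases follow from (4) and Table 1. ∎

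**Table 1** The ratios $k\theta_1/\theta_k$ for small cubes (decimals are rounded)

| $s$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $\frac34\sqrt s$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 1 | | | | 1.0607 |
| 3 | 1 | 1.2885 | 1.1755 | | | 1.2990 |
| 4 | 1 | 4/3 | 3/2 | 4/3 | | 3/2 |
| 5 | 1 | 1.3543 | 1.5698 | 1.6751 | 1.4758 | 1.6771 |

Now we show that no other choice of map restores the original statement. The proof combines the quadrilateral inequality behind Enflo's theorem [5] with the simplex bound of Rankin [7]. Both are derived below.

**Theorem 3** *Every embedding of $\{-1,1\}^3$ into a unit sphere of any dimension has distortion at least*

$$\frac{2\arccos(1/3)}{\arccos(-1/3)}=1.2885\ldots>\lambda^{-1}\sqrt3 .$$

*Thus $\phi$ is optimal for this cube, and Theorem 3 of* [2] *fails for $s=3$.*

*Proof* Let the embedding have distortion $c$. Let $2\alpha$ be the largest angle between the images of the ends of an edge. Let $2\beta>0$ be the smallest angle between the images of the ends of a face diagonal. Definition 2 gives $2\alpha\le c\nu/3$ and $2\beta\ge2\nu/3$, so $c\ge2\alpha/\beta$.

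Let $y_1,\dots,y_4$ be the images of the vertices of a face in cyclic order, and put $y_5=y_1$. Then

$$\|y_1-y_3\|^2+\|y_2-y_4\|^2=\sum_{i=1}^4\|y_i-y_{i+1}\|^2-\|y_1-y_2+y_3-y_4\|^2 .$$

Hence $\sin^2\beta\le2\sin^2\alpha$. Equivalently, $\alpha\ge g(\beta)$, where $g(x)=\arcsin\big((\sin x)/\sqrt2\big)$.

Any two of the four vertices with an even number of entries $-1$ are the ends of a face diagonal. Their images $z_1,\dots,z_4$ therefore satisfy $0\le\|\sum z_i\|^2\le4+12\cos2\beta$. So $2\beta\le\arccos(-1/3)=\theta_2$.

The derivative $g'(x)=\cos x/\sqrt{1+\cos^2x}$ decreases on $[0,\pi/2]$, and $g(0)=0$. Hence $g(x)/x$ decreases, and

$$c\ \ge\ \frac{2g(\beta)}{\beta}\ \ge\ \frac{2g(\theta_2/2)}{\theta_2/2}\ =\ \frac{2\theta_1}{\theta_2},$$

where $\theta_1=\arccos(1/3)$. By Table 1, $\phi$ attains this value. By (5), $\lambda^{-1}\sqrt3<8\sqrt3/11<1.26$. ∎

## 5 Conclusions and Final Remarks

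With simplices of equal edge length, the general embedding theorem of [2] reduces to the two inequalities (2), and its bound improves to $\sqrt s$. The target sphere is unchanged, so the map $\phi$ can be used in the clustering algorithm of [2]. We have not tested its effect on the clusters.

For binary cubes with $s\ge2$, the distortion of $\phi$ is at most $3/4$ of the Euclidean optimum $\sqrt s$. The bound with the constant $\lambda^{-1}$ holds up to a factor $1+O(1/s)$, but in its exact form it fails for $s=3$. We have not determined the least spherical distortion of the cube for $s\ge4$, and it is natural to ask whether $\phi$ attains it.
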